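# EXISTENCE OF SOLUTIONS OF STRONG VECTOR EQUILIBRIUM PROBLEMS WITH INFINITELY MANY CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strong vector equilibrium problem on a product of arbitrarily many convex sets, with one criterion for each factor. The factors are separable weakly compact convex sets in Banach spaces or, more generally, separable convexly compact sets in F-spaces. The criteria are convex and uniformly equicontinuous in the second argument, and continuous in the first for the product of the metric topologies. No weak continuity is assumed. We prove that a solution exists if any two points that solve the problem against each other, up to a fixed margin, coincide. The margin of a criterion may be any symmetric lower semicontinuous function of its own factor that vanishes exactly on the diagonal. It may be dropped for the compact factors and for finitely many others. We deduce a theorem of Minty–Browder type for infinite systems of variational inequalities, approximate solvability under the $P_0$-property, and a fixed point theorem. Examples show that the hypothesis cannot be restricted to pairs differing in finitely many coordinates, and that the result fails for a nonatomic space of criteria.

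2020 *Mathematics Subject Classification*: 49J40, 47H05, 91A07.

*Key words and phrases*: Strong vector equilibrium problems, Infinite products, Generalized monotonicity, $P$-functions, Convex compactness, Nash equilibria.

## 1. Introduction

Let $Y$ be a topological vector space ordered by a closed convex pointed cone $C$, let $K$ be a convex set, and let $f:K\times K\to Y$. The *strong vector equilibrium problem* (SVEP) asks for $\bar x\in K$ such that

$$f(\bar x,y)\in C,\quad \forall y\in K.\tag{1}$$

We write $S_K$ for the set of solutions.

Ansari, Farajzadeh and Schaible [3] carried the scalar existence theory of [6, 7] over to SVEP. Their hypothesis of $C$-quasimonotonicity says that one of $f(x,y)$ and $f(y,x)$ always lies in $-C$. All criteria must therefore agree about every pair of points. This fails already for two unrelated minimization problems: take $K=[0,1]^2$, $C=\mathbb R^2_+$, $f(x,y)=y-x$, and the points $(1,0)$ and $(0,1)$.

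We consider a setting in which the criteria may disagree and may be infinite in number. For an arbitrary nonempty set $I$, let

$$K=\prod_{i\in I}K_i,\qquad Y=\mathbb R^I,\qquad C=\mathbb R^I_+,\qquad f(x,y)=\big(f_i(x,y_i)\big)_{i\in I}.\tag{2}$$

The choice $f_i(x,v)=\langle F_i(x),v-x_i\rangle$ gives systems of variational inequalities. The choice $f_i(x,v)=J_i(v,x_{-i})-J_i(x)$ gives Nash equilibria of the game with costs $J_i$.

For convex criteria, solutions exist for every $I$ when the sets are compact and the criteria are continuous in the same topology; see [11, 5]. For weakly compact sets this requires weak continuity, which nonlinear operators seldom have. The usual substitute imposes monotonicity in the sense of Minty [15] and Browder [8], or pseudomonotonicity in the sense of Karamardian or Brézis, on a scalar aggregate $\sum_iw_if_i$ with weights fixed in advance. See [17, 13, 4], and [1] for countable products.

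In finite dimensions there is a more flexible theory, that of $P$- and $P_0$-functions [16], [10, Section 3.5]. It asks only that each pair of points be monotonically related in *some* coordinate, which may depend on the pair. Its existence theorems rest on compactness. For infinite products of noncompact sets, the closest results known to us are [1] and the fixed point theorems for maps that are nonexpansive in the supremum metric, such as [14].

Our main result, Theorem 1, uses only the order condition

$$f(x,y)+\sigma(x,y)\in C\ \text{ and }\ f(y,x)+\sigma(x,y)\in C\quad\Longrightarrow\quad x=y.\tag{3}$$

Here $\sigma(x,y)=(\sigma_i(x_i,y_i))_{i\in I}$ is a *margin*. In a game, (3) says that for any two distinct profiles some player gains more than $\sigma_i$ by switching, at one of the profiles, to the action prescribed by the other. Clearly (3) implies uniqueness. We show that it also implies existence, under the following assumptions:

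- the factors are separable and convexly compact;
- the criteria satisfy the convexity and continuity conditions (A1)–(A3) below;
- $\sigma_i$ is positive off the diagonal for all but finitely many of the noncompact factors.

Neither the margins nor the moduli of continuity need be uniform in $i$. The spaces need not be locally convex, so the complete locally bounded spaces considered in [3] are allowed. Our hypotheses are of a different kind from those of [3], and neither result contains the other.

For finite $I$, the players can be eliminated one at a time by Minty's argument. For infinite $I$ there is no last player with whom to begin, and the natural approximations fail. In Example 1 all our hypotheses hold, but the solutions of the finite truncations converge weakly to a point that is not a solution. In Example 2 every finite subsystem satisfies our hypotheses, but the whole system has no solution.

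We therefore work with all possible limiting responses of the first $m$ players to compact constraints. These form a compact space, and eliminating one player defines a map between consecutive spaces. The maps need not be continuous. We show that a minimal invariant family of compact subsets nevertheless consists of single points, and these points determine a solution.

The use of a minimal invariant family is borrowed from metric fixed point theory [12]. The use of continuity to carry out an infinite backward induction is reminiscent of bar recursion in sequential games [9].

## 2. Preliminaries and Basic Results

Throughout, $X_i$ is an F-space, that is, a real topological vector space with a complete invariant metric $d_i$. The set $K_i\subseteq X_i$ is nonempty, closed, convex and separable, and $K,Y,C,f$ are as in (2). Topological terms refer to the metrics $d_i$ and to their product topology, unless the word "weak" appears.

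**Definition 1** ([20]). The set $K_i$ is *convexly compact* if every family of closed convex subsets of $K_i$ with the finite intersection property has a common point.

Compact convex sets are convexly compact, and so are weakly compact convex subsets of Banach spaces. The same is true of closed convex subsets of $L^0_+$ that are bounded in probability [20].

We use the following conditions on $f_i:K\times K_i\to\mathbb R$, for every $i\in I$.

**(A1)** For each $x\in K$, the function $f_i(x,\cdot)$ is convex and $f_i(x,x_i)=0$.

**(A2)** There is a bounded nondecreasing $\omega_i:[0,\infty[\,\to[0,\infty[$, with $\omega_i(t)\to0$ as $t\to0$, such that
$$|f_i(x,u)-f_i(x,v)|\le\omega_i(d_i(u,v)),\quad\forall x\in K,\ \forall u,v\in K_i.$$

**(A3)** For each $v\in K_i$, the function $f_i(\cdot,v)$ is continuous on $K$.

**Definition 2.** A *margin* is a family of symmetric lower semicontinuous functions $\sigma_i:K_i\times K_i\to[0,\infty[$ that vanish on the diagonal. We call $\sigma_i$ *positive* if $\sigma_i(u,v)>0$ whenever $u\ne v$. The bifunction $f$ is *strictly Pareto pseudomonotone with margin $\sigma$* if (3) holds for all $x,y\in K$.

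**Remark 1.** Let $\rho$ be a margin with every $\rho_i$ positive. Suppose that for all $x\ne y$ there is an $i$ such that

$$x_i\neq y_i\quad\text{and}\quad f_i(x,y_i)+f_i(y,x_i)\le-\rho_i(x_i,y_i).\tag{4}$$

Then one of the two summands is at most $-\rho_i(x_i,y_i)/2$, so (3) holds with $\sigma=\rho/4$.

For the rest of this section and in Section 3, we assume that every $K_i$ is convexly compact and that (A1)–(A3) and (3) hold for some margin $\sigma$. These assumptions persist when the $K_i$ are replaced by nonempty closed convex subsets.

Let $G_i$ be the set of convex functions $g:K_i\to\mathbb R$ satisfying
$$|g|\le\sup\omega_i,\qquad |g(u)-g(v)|\le\omega_i(d_i(u,v)),\quad\forall u,v\in K_i.$$
With the topology of pointwise convergence, $G_i$ is compact. It is metrizable because $K_i$ is separable, and $(u,g)\mapsto g(u)$ is jointly continuous. We call the points of the metrizable space $Z_i=K_i\times G_i$ *states*. Each $x\in K$ determines the state
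$$s_i(x)=\big(x_i,f_i(x,\cdot)\big)\in Z_i,$$
and $s_i:K\to Z_i$ is continuous by (A3).

Let $\mathcal E_i$ be the family of nonempty compact convex subsets of $K_i$. Any finitely many members of $\mathcal E_i$ lie in a single member, namely the convex hull of their union. For $E\in\mathcal E_i$, the set
$$\Sigma_i(E)=\{(u,g)\in E\times G_i:\ g(u)=0,\ g\ge0\text{ on }E\}$$
is compact. A point $x$ solves SVEP on $\prod_iE_i$ exactly when $s_i(x)\in\Sigma_i(E_i)$ for all $i$.

For states $s=(u,g)$ and $s'=(u',g')$, put
$$\Delta_i(s,s')=\min\{g(u'),g'(u)\}+\sigma_i(u,u').$$
This function is lower semicontinuous on $Z_i\times Z_i$. Condition (3) now reads

$$x\ne y\quad\Longrightarrow\quad\Delta_i(s_i(x),s_i(y))<0\ \text{ for some }i\in I.\tag{5}$$

On the other hand,

$$\Delta_i(s,s')\ge0,\quad\forall s,s'\in\Sigma_i(E),\ \forall E\in\mathcal E_i.\tag{6}$$

The first lemma is classical. We include the short proof, which uses Nash's map, because the spaces need not be locally convex.

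**Lemma 1.** *If $E_i\in\mathcal E_i$ for all $i\in I$, then SVEP has a solution on $E=\prod_iE_i$.*

*Proof.* Otherwise finitely many open sets $\{x\in E:f_{i_l}(x,v_l)<0\}$, with $v_l\in E_{i_l}$, cover the compact set $E$. Let $P_i=\operatorname{co}\{v_l:i_l=i\}$ if this set is nonempty, and let $P_i$ be a single point of $E_i$ otherwise. Put $\beta_l(x)=\max\{0,-f_{i_l}(x,v_l)\}$. The map with coordinates
$$x\mapsto\frac{x_i+\sum_{l:\,i_l=i}\beta_l(x)v_l}{1+\sum_{l:\,i_l=i}\beta_l(x)}$$
is a continuous self-map of the polytope $\prod_iP_i$. It has a fixed point $x$ by Brouwer's theorem. Some $\beta_l(x)$ is positive. For $i=i_l$, the point $x_i$ is then a convex combination of points at which $f_i(x,\cdot)$ is negative. This contradicts (A1). ■

**Lemma 2.** *For each $c\in K_i$ there is a set $E_i(c)\in\mathcal E_i$ containing $c$ such that $(c,g)\in\Sigma_i(E_i(c))$ implies $g\ge0$ on $K_i$.*

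*Proof.* Let $(v_j)_{j\ge1}$ be dense in $K_i$. Choose $0<t_j\le2^{-j}$ such that $d_i(t(v_j-c),0)\le2^{-j}$ for $0\le t\le t_j$. The series
$$c+\sum_j\lambda_j(v_j-c),\qquad(\lambda_j)\in\prod_j[0,t_j],$$
converges uniformly, and its partial sums lie in $K_i$. It thus defines a continuous affine map into $K_i$. Let $E_i(c)$ be its range.

If $(c,g)\in\Sigma_i(E_i(c))$, convexity gives $t_jg(v_j)\ge g(c+t_j(v_j-c))\ge0$ for all $j$. By continuity, $g\ge0$ on $K_i$. ■

We fix the sets $E_i(c)$ once and for all. It will be essential that they depend only on $i$ and $c$.

The next lemma is a form of Minty's argument. It is the only place where convex compactness is used.

**Lemma 3.** *Suppose that a state $(u_E,g_E)\in\Sigma_i(E)$ is given for every $E\in\mathcal E_i$, and that*

$$u_E\ne u_{E'}\quad\Longrightarrow\quad\min\{g_E(u_{E'}),g_{E'}(u_E)\}<0.\tag{7}$$

*Then there is exactly one $c\in K_i$ such that $u_E=c$ for all $E\in\mathcal E_i$ containing $c$. For $E=E_i(c)$ we have $g_E\ge0$ on $K_i$.*

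*Proof.* Consider the closed convex sets $\Gamma_E=\{v\in K_i:g_E(v)\le0\}$. Given $E^1,\dots,E^r\in\mathcal E_i$, choose $E\in\mathcal E_i$ containing all of them. Then $g_E(u_{E^j})\ge0$ for each $j$. By (7), either $u_E=u_{E^j}$ or $g_{E^j}(u_E)<0$. In both cases $u_E\in\Gamma_{E^j}$. Convex compactness therefore gives a point $c$ belonging to every $\Gamma_E$.

Suppose that $c\in E$ and $u_E\ne c$. Put $w=(u_E+c)/2$ and $E'=\{w\}$, so that $u_{E'}=w\ne u_E$. Since $g_{E'}(w)=0$ and $g_{E'}(c)\le0$, convexity gives $g_{E'}(u_E)\ge0$. Also $g_E(w)\ge0$, because $w\in E$. This contradicts (7).

If $c$ and $c'$ both have the stated property, then $c=u_{[c,c']}=c'$. The last assertion follows from Lemma 2. ■

## 3. Existence Results for SVEP on Infinite Products

We begin with the main case, which is in force until the end of Proposition 1:

$$I=\{1,2,\dots\},\quad\text{and for each }i\text{ either }\sigma_i\text{ is positive or }K_i\text{ is compact}.\tag{8}$$

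Put $\mathcal D_i=\mathcal E_i$ if $\sigma_i$ is positive, and $\mathcal D_i=\{K_i\}$ otherwise. A *box of length $m$* is a tuple $\nu=(E_1,\dots,E_m)$ with $E_i\in\mathcal D_i$. Let $A(\nu)$ be the closure in $Z_1\times\dots\times Z_m$ of the set
$$\big\{(s_1(x),\dots,s_m(x)):\ x\in K,\ s_i(x)\in\Sigma_i(E_i)\text{ for }i\le m\big\}.$$
It is a compact subset of $\Sigma_1(E_1)\times\dots\times\Sigma_m(E_m)$. Deleting the last coordinate maps $A(\nu,E_{m+1})$ into $A(\nu)$.

**Definition 3.** A *rule of length $m$* assigns to each box $\nu$ of length $m$ a point
$$R(\nu)=(R_1(\nu),\dots,R_m(\nu))\in A(\nu),$$
subject to the following requirement. For any two distinct boxes $\nu=(E_i)$ and $\nu'=(E_i')$ of length $m$, there is an $i\le m$ such that

$$E_i\ne E_i'\quad\text{and}\quad\Delta_i(R_i(\nu),R_i(\nu'))\le0.\tag{9}$$

The set $\mathcal R_m$ of these rules carries the topology of $\prod_\nu A(\nu)$. By convention, there is one empty box and one rule of length $0$.

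**Lemma 4.** *Each $\mathcal R_m$ is a nonempty compact Hausdorff space.*

*Proof.* For a fixed pair of boxes, (9) describes a finite union of closed sets, because the $\Delta_i$ are lower semicontinuous. Hence $\mathcal R_m$ is closed in the compact Hausdorff space $\prod_\nu A(\nu)$.

Fix $a\in K$. By Lemma 1, for each box $\nu$ there is a solution $x^\nu$ of SVEP on
$$E_1\times\dots\times E_m\times\{a_{m+1}\}\times\{a_{m+2}\}\times\cdots.$$
Put $R_i(\nu)=s_i(x^\nu)$, and let $\nu\ne\nu'$. If $x^\nu=x^{\nu'}$, then every $i$ with $E_i\ne E_i'$ satisfies (9). Otherwise (5) gives an $i$ with $\Delta_i(s_i(x^\nu),s_i(x^{\nu'}))<0$. By (6), the two products have different $i$-th factors. Thus $i\le m$ and (9) holds. ■

We next eliminate the last coordinate of a rule. Let $R\in\mathcal R_{m+1}$ and let $\nu$ be a box of length $m$. Define $D(R,\nu)\in\mathcal D_{m+1}$ as follows.

- If $\sigma_{m+1}$ is not positive, put $D(R,\nu)=K_{m+1}$.
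- If $\sigma_{m+1}$ is positive, consider the states $R_{m+1}(\nu,E)$ for $E\in\mathcal E_{m+1}$. Distinct boxes $(\nu,E)$ and $(\nu,E')$ differ only in the last place, so (9) and positivity give (7). Let $c$ be the point supplied by Lemma 3, and put $D(R,\nu)=E_{m+1}(c)$.

Write $\nu^R=(\nu,D(R,\nu))$. In both cases,

$$R_{m+1}(\nu^R)=(u,g)\quad\text{with }g\ge0\text{ on all of }K_{m+1}.\tag{10}$$

In the second case, moreover, $u=c$. Finally, define
$$(\Phi R)(\nu)=\big(R_1(\nu^R),\dots,R_m(\nu^R)\big)\in A(\nu).$$

**Lemma 5.** *Let $R,R'\in\mathcal R_{m+1}$ and let $\nu,\mu$ be boxes of length $m$. Then*

$$D(R,\nu)\ne D(R',\mu)\quad\Longrightarrow\quad\Delta_{m+1}\big(R_{m+1}(\nu^R),R'_{m+1}(\mu^{R'})\big)>0.\tag{11}$$

*Consequently, $\Phi$ maps $\mathcal R_{m+1}$ into $\mathcal R_m$.*

*Proof.* If the two sets differ, then $\sigma_{m+1}$ is positive and the sets are $E_{m+1}(c)$ and $E_{m+1}(c')$ with $c\ne c'$. By (10), the two states are $(c,g)$ and $(c',g')$ with $g,g'\ge0$ on $K_{m+1}$. The value of $\Delta_{m+1}$ is therefore at least $\sigma_{m+1}(c,c')>0$.

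Now let $\nu\ne\mu$, and apply (9) to $R$ and the distinct boxes $\nu^R$ and $\mu^R$. By (11) with $R'=R$, the index in (9) cannot be $m+1$. Hence $\Phi R$ satisfies (9). ■

The following lemma returns from limiting states to points of $K$.

**Lemma 6.** *Let $E_i\in\mathcal D_i$ for all $i$, and put $\nu_l=(E_1,\dots,E_l)$. Let $t^l\in A(\nu_l)$ for $l$ in an infinite set of integers, and suppose that $t_i^l\to t_i$ as $l\to\infty$ for every $i$. Then there is an $x\in K$ such that $t_i=s_i(x)\in\Sigma_i(E_i)$ for all $i$.*

*Proof.* We have $t_i\in\Sigma_i(E_i)$ because this set is closed. Write $t_i=(x_i,g_i)$ and $x=(x_i)$. Fix a metric on each $Z_i$. By the definition of $A(\nu_l)$, there is $x^l\in K$ such that $s_i(x^l)$ is within $1/l$ of $t_i^l$ for all $i\le l$. Then $s_i(x^l)\to t_i$ for every $i$. In particular $x^l\to x$ in $K$. Continuity of $s_i$ gives $t_i=s_i(x)$. ■

We do not know that $\Phi$ is continuous, so compactness alone does not produce a sequence of rules with $\Phi R^{m+1}=R^m$. The next lemma produces one by using (5) for pairs that may differ in infinitely many coordinates.

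**Lemma 7.** *There are rules $R^m\in\mathcal R_m$ such that $\Phi R^{m+1}=R^m$ for all $m\ge0$.*

*Proof.* Consider all sequences of nonempty compact sets $\mathcal S_m\subseteq\mathcal R_m$ with $\Phi(\mathcal S_{m+1})\subseteq\mathcal S_m$, ordered by termwise inclusion. The sequence $(\mathcal R_m)$ is one of them, and so is the termwise intersection of any chain. By Zorn's lemma there is a minimal such sequence $(\mathcal S_m)$.

The sets $\mathcal S_m'=\overline{\Phi(\mathcal S_{m+1})}\subseteq\mathcal S_m$ satisfy
$$\Phi(\mathcal S_{m+1}')\subseteq\Phi(\mathcal S_{m+1})\subseteq\mathcal S_m'.$$
By minimality,

$$\Phi(\mathcal S_{m+1})\text{ is dense in }\mathcal S_m,\quad\forall m\ge0.\tag{12}$$

It suffices to show that every $\mathcal S_m$ is a singleton. Suppose not. Then there are $P^m,Q^m\in\mathcal S_m$, a box $\nu$ of length $m$ and an index $i_0\le m$ such that $P^m_{i_0}(\nu)\ne Q^m_{i_0}(\nu)$.

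We construct rules $P^l,Q^l\in\mathcal S_l$ for $l\ge m$, sets $E_i,E_i'\in\mathcal D_i$, and closed sets $W_i\subseteq Z_i\times Z_i$. With $\nu_l=(E_1,\dots,E_l)$ and $\mu_l=(E_1',\dots,E_l')$, they will have the following properties.

(a) $\big(P_i^l(\nu_l),Q_i^l(\mu_l)\big)\in\operatorname{int}W_i$ whenever $l\ge m$ and $i\le l$.

(b) $W_{i_0}$ does not meet the diagonal.

(c) If $E_i\ne E_i'$, then $\Delta_i>0$ on $W_i$.

Start with $\nu_m=\mu_m=\nu$. Let $W_{i_0}$ be a closed neighborhood of $(P^m_{i_0}(\nu),Q^m_{i_0}(\nu))$ that misses the diagonal, and put $W_i=Z_i\times Z_i$ for the other $i\le m$.

Suppose that stage $l$ is complete. At this stage (a) consists of finitely many open conditions on $P^l$ and $Q^l$. By (12), we can choose $P^{l+1},Q^{l+1}\in\mathcal S_{l+1}$ such that
$$\big((\Phi P^{l+1})_i(\nu_l),\,(\Phi Q^{l+1})_i(\mu_l)\big)\in\operatorname{int}W_i,\quad\forall i\le l.$$
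Put
$$E_{l+1}=D(P^{l+1},\nu_l),\qquad E'_{l+1}=D(Q^{l+1},\mu_l).$$
By the definition of $\Phi$, property (a) holds at stage $l+1$ for $i\le l$.

If $E_{l+1}=E'_{l+1}$, put $W_{l+1}=Z_{l+1}\times Z_{l+1}$. Otherwise (11) shows that the pair $\big(P^{l+1}_{l+1}(\nu_{l+1}),Q^{l+1}_{l+1}(\mu_{l+1})\big)$ lies in the open set $\{\Delta_{l+1}>0\}$. In that case let $W_{l+1}$ be a closed neighborhood of the pair inside this open set. This completes the construction.

For fixed $i$, the states $P_i^l(\nu_l)$ and $Q_i^l(\mu_l)$ stay in the compact metrizable sets $\Sigma_i(E_i)$ and $\Sigma_i(E_i')$. Along a diagonal subsequence they converge for every $i$. Lemma 6 and (a) give $x,y\in K$ such that
$$s_i(x)\in\Sigma_i(E_i),\qquad s_i(y)\in\Sigma_i(E_i'),\qquad(s_i(x),s_i(y))\in W_i,\quad\forall i.$$
By (b), $x\ne y$. However, $\Delta_i(s_i(x),s_i(y))\ge0$ for every $i$: this follows from (6) if $E_i=E_i'$, and from (c) otherwise. This contradicts (5). ■

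**Proposition 1.** *Under (8), $S_K\ne\emptyset$.*

*Proof.* Take the rules $R^m$ of Lemma 7. Starting from the empty box $\nu_0$, define
$$\nu_{m+1}=\big(\nu_m,D(R^{m+1},\nu_m)\big).$$
Since $\Phi R^{m+1}=R^m$, we have $R_i^{m+1}(\nu_{m+1})=R_i^m(\nu_m)$ for $i\le m$. Thus the state $R_i^m(\nu_m)=(u_i,g_i)$ does not depend on $m\ge i$. By (10), $g_i\ge0$ on $K_i$. Lemma 6 gives $x\in K$ with $f_i(x,\cdot)=g_i$ for every $i$. Hence $x\in S_K$. ■

We can now prove the main result.

**Theorem 1.** *Let $I$ be any nonempty set. For each $i\in I$, let $K_i$ be a nonempty, closed, convex, separable and convexly compact subset of an F-space. Let $f$ be given by (2), and assume that:*

(i) *conditions (A1)–(A3) hold;*

(ii) *$f$ is strictly Pareto pseudomonotone with a margin $\sigma$;*

(iii) *$\sigma_i$ is positive for all but finitely many of the indices $i$ for which $K_i$ is not compact.*

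*Then SVEP has exactly one solution.*

*Proof.* Uniqueness follows from (3), since $\sigma(x,y)\in C$.

Suppose first that $I$ is countable. If it is finite, we add one-point factors with zero criteria. We argue by induction on the number of indices $j$ for which $K_j$ is not compact and $\sigma_j$ is not positive. If there are none, Proposition 1 applies.

Otherwise fix such an index $j$. For each $E\in\mathcal E_j$, the problem with $K_j$ replaced by $E$ has a solution $x^E$, by the induction hypothesis. We have $s_j(x^E)\in\Sigma_j(E)$. Suppose that $x_j^E\ne x_j^{E'}$. For $i\ne j$, both $f_i(x^E,\cdot)$ and $f_i(x^{E'},\cdot)$ are nonnegative on $K_i$. The index given by (5) must therefore be $j$. Thus the states $s_j(x^E)$ satisfy (7). By Lemma 3, there is an $E$ with $f_j(x^E,\cdot)\ge0$ on $K_j$. For this $E$ we have $x^E\in S_K$.

Now let $I$ be arbitrary. A continuous real function on a product of separable spaces depends on only countably many coordinates [18]. Apply this to $f_i(\cdot,v)$ for $v$ in a countable dense subset of $K_i$. By (A2), $f_i$ depends on only countably many coordinates of its first argument.

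Call a nonempty countable set $J\subseteq I$ *autonomous* if, for every $j\in J$, the function $f_j$ depends only on coordinates in $J$. Every index belongs to an autonomous set, obtained by adjoining dependencies countably many times. The union of two autonomous sets is autonomous.

The subsystem on an autonomous set $J$ satisfies (i)–(iii). To verify (ii), apply (3) to points that agree outside $J$. The subsystem therefore has a unique solution $x^J$. If $J\subseteq J'$ are autonomous, uniqueness shows that $x^{J'}$ restricts to $x^J$. The points $x^J$ thus define a point of $K$, and it solves (1). ■

## 4. Consequences and a Coercivity Condition

The first consequence is a theorem of Minty–Browder type for infinite systems.

**Corollary 1.** *For $i\in I$, let $K_i$ be a nonempty weakly compact convex subset of a separable Banach space $X_i$. Let $F_i:K\to X_i^*$ have bounded range and be continuous from the product of the norm topologies to the weak\* topology. Suppose that there are numbers $\mu_i>0$ such that, for all $x\ne y$, some index $i$ satisfies*

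$$x_i\ne y_i\quad\text{and}\quad\langle F_i(x)-F_i(y),x_i-y_i\rangle\ge\mu_i\|x_i-y_i\|^2.\tag{13}$$

*Then there is exactly one $\bar x\in K$ such that $\langle F_i(\bar x),v-\bar x_i\rangle\ge0$ for all $i\in I$ and $v\in K_i$.*

*Proof.* The functions $f_i(x,v)=\langle F_i(x),v-x_i\rangle$ satisfy (A1)–(A3), and (13) is an instance of (4). Apply Remark 1 and Theorem 1. ■

Under the $P_0$-property alone, all criteria can be satisfied simultaneously up to arbitrary prescribed tolerances.

**Corollary 2.** *Let the $K_i$ be as in Corollary 1, and let (A1)–(A3) hold. Suppose that for all $x\ne y$ there is an $i$ with $x_i\ne y_i$ and $f_i(x,y_i)+f_i(y,x_i)\le0$. Then, for every $\varepsilon\in\mathbb R^I$ with all $\varepsilon_i>0$, there is $\bar x\in K$ such that*
$$f(\bar x,y)+\varepsilon\in C,\quad\forall y\in K.$$

*Proof.* For each $i$, choose a sequence $(\xi_{ij})_j$ in the unit ball of $X_i^*$ that separates points, and put
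$$b_i(u,v)=\delta_i\sum_j2^{-j}\langle\xi_{ij},u\rangle\langle\xi_{ij},v\rangle.$$
Take $\delta_i>0$ so small that $|b_i(u,v-u)|\le\varepsilon_i$ for all $u,v\in K_i$. The functions $f_i(x,v)+b_i(x_i,v-x_i)$ satisfy (A1)–(A3). They also satisfy (4) with $\rho_i(u,v)=b_i(u-v,u-v)$. The solution given by Theorem 1 has the required property. ■

**Corollary 3.** *Let the $K_i$ be nonempty bounded closed convex subsets of separable Hilbert spaces, and let $T:K\to K$ be continuous for the product of the norm topologies. Suppose that there are numbers $\gamma_i<1$ such that, for all $x\ne y$, some index $i$ satisfies*
$$x_i\ne y_i\quad\text{and}\quad\|T_i(x)-T_i(y)\|\le\gamma_i\|x_i-y_i\|.$$
*Then $T$ has exactly one fixed point.*

*Proof.* The maps $F_i(x)=x_i-T_i(x)$ satisfy (13) with $\mu_i=1-\gamma_i$. Every fixed point solves the variational inequalities. Conversely, taking $v=T_i(\bar x)$ shows that a solution $\bar x$ is a fixed point. ■

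For unbounded factors we use the following analogue of the coercivity conditions of [7, 3].

**Condition C.** There are radii $r_i>0$ for which the set
$$B=\prod_{i\in I}\{u\in K_i:\|u\|\le r_i\}$$
is nonempty and has the following property: if $x\in B$ and $\|x_i\|=r_i$ for some $i$, then $f(x,y)\notin C$ for some $y\in B$.

**Theorem 2.** *Let the $K_i$ be nonempty closed convex subsets of separable reflexive Banach spaces. Suppose that (A1) holds, and that (A2) and (A3) hold for the restriction of $f$ to every product of bounded closed convex subsets of the $K_i$. Let $f$ be strictly Pareto pseudomonotone with a margin whose components are all positive. Then $S_K\ne\emptyset$ if and only if Condition C holds.*

*Proof.* Assume Condition C. Theorem 1 gives a solution $\bar x$ on $B$, and Condition C forces $\|\bar x_i\|<r_i$ for every $i$. Thus $\bar x_i$ is a local minimizer of the convex function $f_i(\bar x,\cdot)$ on $K_i$. It is therefore a global minimizer, and $\bar x\in S_K$.

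Conversely, let $\bar x\in S_K$ and choose $r_i>\|\bar x_i\|$. If $x\in B$ has $\|x_i\|=r_i$ for some $i$, then $x\ne\bar x$. Since $f(\bar x,x)\in C$, condition (3) gives $f(x,\bar x)\notin C$. ■

## 5. Examples and Remarks

In the first two examples, $(e_j)_{j\ge1}$ is the standard basis of $\ell^2$ and $u^j=\langle u,e_j\rangle$. For $k\ge1$, the set $K_k$ is the closed unit ball of $\overline{\operatorname{span}}\{e_j:j\ge k\}$.

The first example shows that, under our hypotheses, the influence of distant coordinates need not die out. Thus the solution in Theorem 1 cannot in general be obtained as a limit of finite truncations.

**Example 1.** Let $I=\{0,1,2,\dots\}$ and $K_0=[0,1]$. Put
$$\theta(t)=\max\{0,10t-9\},\qquad\chi_j(u)=\max\Big\{0,\,1-\tfrac{10}9\|u-u^je_j\|\Big\},$$
and define
$$F_0(x)=x_0-\|x_1\|,\qquad F_k(x)=x_k-\sum_{j>k}\theta(x_{k+1}^j)\,\chi_j(x_k)\,e_j\quad(k\ge1).$$
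The caps $U_j=\{u:\|u\|\le1,\ u^j>9/10\}$ are at a positive distance from one another. So at most one term of the sum is nonzero, and each $F_k$ is bounded and continuous.

For fixed $x_{k+1}$, the map $F_k$ is strongly monotone in $x_k$ with constant $4/9$. Indeed, for $0\le t\le1$ and $h=u-v$,
$$\|h\|^2-t\,(\chi_j(u)-\chi_j(v))\,h^j\ \ge\ \|h\|^2-\tfrac{10}9\|h-h^je_j\|\,|h^j|\ \ge\ \tfrac49\|h\|^2.$$

We claim that (13) holds with every $\mu_i=4/9$. Suppose that it fails for a pair $x\ne y$. Then $x_k\ne y_k$ for some $k\ge1$, since otherwise the index $0$ would satisfy (13). Every such $k$ has two properties.

- We have $x_{k+1}\ne y_{k+1}$, and one of these two points lies in a cap. Otherwise the preceding estimate would give (13) at $k$.
- If one of $x_k,y_k$ lies in $U_j$, then so does one of $x_{k+1},y_{k+1}$. Indeed, suppose that $x_k\in U_j$ and $x_{k+1},y_{k+1}\notin U_j$. Since $\chi_l(x_k)=0$ for $l\ne j$, the value $F_k(x)$ is unchanged when $x_{k+1}$ is replaced by $y_{k+1}$. The estimate again gives (13) at $k$.

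Hence there is a fixed $j$ such that one of $x_l,y_l$ lies in $U_j$ for all large $l$. This is impossible for $l>j$, and the claim follows. The unique solution is $0$.

Now freeze $x_k=e_k$ for $k>m$. The remaining finite system has the solution
$$x_0=1,\qquad x_1=\dots=x_m=e_{m+1}.$$
As $m\to\infty$, these points converge weakly in each coordinate to $(1,0,0,\dots)$, which is not a solution.

The next example shows that pairs differing in infinitely many coordinates cannot be ignored. It also shows that the constants in (13) cannot be replaced by an asymptotic lower bound of zero.

**Example 2.** Let $I=\{1,2,\dots\}$, $L_k=(k+1)/k$, and
$$F_k(x)=x_k-L_kx_{k+1}-e_k/k.$$
If $x\ne y$ differ in finitely many coordinates, the last such coordinate satisfies (13) with $\mu_k=1$.

For arbitrary $x\ne y$ and $\varepsilon>0$, put $h=x-y$. There is a $k$ with $h_k\ne0$ and
$$\langle F_k(x)-F_k(y),h_k\rangle\ge-\varepsilon\|h_k\|^2.$$
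Otherwise $\|h_{k+1}\|>(1+\varepsilon)\|h_k\|/L_k$ whenever $h_k\ne0$, and the norms $\|h_k\|$ would be unbounded.

Nevertheless, there is no solution. At a solution, $x_k$ is the projection of $L_kx_{k+1}+e_k/k$ onto the unit ball. The norms $r_k=\|x_k\|$ therefore satisfy
$$r_k^2=\min\{1,\ L_k^2r_{k+1}^2+k^{-2}\}.$$
If some $r_k<1$, then for all $l\ge k$ we have $r_l<1$ and $(l+1)^2r_{l+1}^2=l^2r_l^2-1$, which is impossible. Thus $r_k=1$ for all $k$. The component of $x_1$ in $\overline{\operatorname{span}}\{e_j:j>m\}$ then has norm
$$\prod_{k=1}^m\big(1+(k+1)^{-2}\big)^{-1/2}.$$
This does not tend to zero as $m\to\infty$, contradicting $x_1\in\ell^2$.

Finally, the discrete set of criteria cannot be replaced by a nonatomic probability space. The map below is Sine's variant [19] of Alspach's example [2].

**Example 3.** Let $\Omega=\{0,1\}^{\mathbb N}$ carry the fair coin-tossing measure $\mathbb P$, and let $\tau$ be the shift. Put $Y=L^2(\Omega)$, $C=L^2_+(\Omega)$ and $K=\{x\in Y:0\le x\le1\}$. The set $K$ is separable, convex and weakly compact. With $p(t)=\min\{1,\max\{0,t\}\}$, define
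$$(Tx)(\omega)=1-p\big(2x(\tau\omega)-\omega_1\big),\qquad f(x,y)=(x-Tx)(y-x).$$
The map $T:K\to K$ is Lipschitz, and $f(x,y)(\omega)$ depends on $y$ only through $y(\omega)$, affinely.

Condition (3) holds with $\sigma(x,y)=|x-y|^2/4$. Indeed, its premise implies $(Tx-Ty)h\ge h^2/2$ almost everywhere, where $h=x-y$. Since $(Tx)(\omega)$ is nonincreasing in $x(\tau\omega)$, the sets $A=\{h>0\}$ and $A'=\{h<0\}$ satisfy, up to null sets,
$$A\subseteq\tau^{-1}A',\qquad A'\subseteq\tau^{-1}A.$$
They therefore have equal measure and are invariant under the ergodic map $\tau^2$. Being disjoint, both are null, so $x=y$.

A solution $x$ of SVEP would satisfy $x=Tx$, as one sees by taking $y=Tx$. Put $N=\{0<x<1\}$. Then $\omega\in N$ requires $\tau\omega\in N$, and $\omega_1$ is in that case determined by $x(\tau\omega)$. Hence $\mathbb P(N)\le\mathbb P(N)/2$, and $x$ takes only the values $0$ and $1$. The equation $x=Tx$ becomes $x=1-x\circ\tau$. Thus $x$ is $\tau^2$-invariant, hence constant, hence equal to $1/2$. This is a contradiction.

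**Remark 2.** Positivity of the margin enters only in the construction of $\Phi$ and in (11). We have not decided whether hypothesis (iii) of Theorem 1 can be omitted. Nor have we decided whether Corollary 2 holds with $\varepsilon=0$ for infinite $I$.
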